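# Capacity of Ad Hoc DC Microgrids with Independent Households

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known topology-free design conditions for dc microgrids limit the product of total load and total line resistance. The power per household must then fall as $n^{-2}$ in a grid of $n$ households. We determine what is achievable when supply and demand are bounded, constant in time, i.i.d. across households and independent of the wiring, with mean supply above mean demand. Let $p$ be the household power rating, $R$ the largest resistance allowed for one line, and $\ell=v_{\rm ref}/\sqrt{pR}$. We identify a constant $I$ with the following property. For any $J<I$ and large $\ell$, a capacitor rule and a communication-free control law eventually serve a given household in full, from every initial state, except with probability at most $e^{-\kappa J\ell}$. The bound is uniform over all $\kappa$-connected wirings with at least a constant multiple of $\ell$ households. If $v_{\min}\ge0.8\,v_{\rm ref}$, no control strategy that reaches a dc steady state within the voltage limits has a better worst-case exponent. The largest rating at which every such wiring serves all households with high probability is then asymptotic to $\kappa^2I^2v_{\rm ref}^2/(R\ln^2n)$.

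## I. Introduction

Communities beyond the reach of a utility can build a grid by connecting household sources and loads to one another. Such an ad hoc microgrid has no planner, so nobody chooses its topology or decides when it stops growing. For a manufacturer of the units, this raises three questions:

1. Can limits on individual lines and households guarantee service in a network of unknown shape and size?
2. How much power can each household be promised, and which wiring is the worst?
3. How much does coordination between sources add?

Belk, Inam, Perreault and Turitsyn [1] posed the ad hoc design problem and gave conditions that do not involve the topology. Later work treated load switching [2] and general load dynamics [3]. The feasibility condition in [1], [2] is
$$p_\Sigma R_\Sigma\le v_{\min}(v_{\rm ref}-v_{\min}),\tag{1}$$
where $p_\Sigma$ is the total load and $R_\Sigma$ the total line resistance. It is sharp, because all the load may sit far from all the supply. However, no single user can check it, and with standard cables it allows only $O(n^{-2})$ power per household. Less conservative feasibility tests [4], [5] require the network to be known.

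Random injections have been studied on a single feeder [6], [7] and, by small-noise large deviations, on a fixed linearized network [8]. With constant-current devices, our steady-state problem is essentially the divisible sandpile, for which stabilization and moment bounds are known on broad classes of graphs [9]. On a feeder it is related to the area under a random walk excursion [10]. These results do not provide a sharp outage exponent that is uniform over all wirings and sizes.

In this paper we answer the three questions for i.i.d. households whose wiring does not depend on their supply and demand. The result is a capacity law, comparable in purpose to that of Gupta and Kumar for ad hoc wireless networks [11]. It keeps the constant power nonlinearity and the line inductances, and it allows arbitrary node degrees.

Eq. (19) bounds the outage probability under local control when $pR$ is small and the grid is not too small. For $v_{\min}\ge0.8\,v_{\rm ref}$, Theorem 3 shows that coordination cannot improve the worst-case exponent, and Eq. (24) gives the capacity with its exact constant. In particular, requiring a 2-connected wiring multiplies the asymptotic capacity by exactly four. In this setting, that answers the question in [1] of whether topology constraints permit more flexible conditions. Our guarantees concern the state to which the grid settles. We do not bound voltages during transients.

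## II. Models and Notation

We use the line and load models of [1], but give each source a finite rating. Quantities are per unit, with $v_{\rm ref}=1$ and $0<v_{\min}<1$.

### A. Network Structure

The wiring is a finite, simple, connected graph $(\mathcal V,\mathcal E)$ with $n$ nodes and incidence matrix $\nabla$. It is *$\kappa$-connected* if $n>\kappa$ and it stays connected when any $\kappa-1$ nodes are deleted. Thus $\kappa=1$ is the unrestricted case.

### B. Power Lines (Edges)

Line $\alpha$ obeys
$$L_\alpha\dot i_\alpha=-R_\alpha i_\alpha+(\nabla v)_\alpha,\tag{2}$$
with $0<R_\alpha\le R$ and $0<\tau_\alpha=L_\alpha/R_\alpha<\tau$. Put $g_{kj}=R/R_\alpha\ge1$ if $\alpha$ joins $k$ and $j$, and $g_{kj}=0$ if no line does. The normalized Laplacian is
$$(Yx)_k=\sum_jg_{kj}(x_k-x_j).$$

### C. Households (Nodes)

Household $k$ demands power $pd_k$ and can supply up to $ps_k$, where $d_k,s_k\in[0,1]$ are constant in time. Either may be zero. Its *deficit* is $\xi_k=d_k-s_k$.

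The *local law* is saturated droop with undervoltage curtailment, as in dc-bus signaling [12]. Fix $0<\delta<(1-v_{\min})/2$. Let $\phi_l$ rise linearly from 0 to 1 on $[v_{\min},v_{\min}+\delta]$, let $\phi_s$ fall linearly from 1 to 0 on $[1-\delta,1]$, and extend both by constants. Then
$$C_k\dot v_k=-f_k(v_k)-(\nabla^\top i)_k,\qquad f_k(v)=p\,\frac{d_k\phi_l(v)-s_k\phi_s(v)}{\max(v,v_{\min})}.\tag{3}$$
Above $v_{\min}+\delta$, the load draws its full constant power. We impose the capacitor rule of [1],
$$C_k>\tau p/v_{\min}^2.\tag{4}$$

Finally, let $\ell=v_{\rm ref}/\sqrt{pR}$. Up to a constant, this is the number of fully loaded households that one feeder can carry.

## III. Dynamics and Stability

In this section we reduce the dynamic problem to a question about equilibria.

### A. Brayton-Moser Potential

We use the Brayton-Moser potential [13] in the form given in [1], [2]:
$$\mathcal P=\frac12\sum_\alpha(\tau-\tau_\alpha)L_\alpha\dot i_\alpha^2+\frac\tau2\sum_kC_k\dot v_k^2+\sum_\alpha\frac{(\nabla v)_\alpha^2}{2R_\alpha}+\sum_k\int_{v_{\min}}^{v_k}f_k .$$
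Each $f_k$ is globally Lipschitz, and $f_k(v)+pv/v_{\min}^2$ is nondecreasing. Differentiating along (2) and (3), the terms in $\dot i_\alpha(\nabla\dot v)_\alpha$ cancel, so almost everywhere
$$\dot{\mathcal P}\le-\sum_\alpha(\tau-\tau_\alpha)R_\alpha\dot i_\alpha^2-\sum_k\Big(C_k-\frac{\tau p}{v_{\min}^2}\Big)\dot v_k^2 .$$

Suppose some demand and some supply are positive. All the integrals in $\mathcal P$ are bounded below. One tends to $+\infty$ as its voltage tends to $+\infty$, and one does so as its voltage tends to $-\infty$. Since the graph is connected, a bound on $\mathcal P$ bounds $v$ and $\dot i$, and hence $i$. The derivative of the state is then square integrable and uniformly continuous, so it tends to zero.

### B. Equilibria and Outages

Equilibria satisfy $Yv=-Rf(v)$. Suppose the set $\{k:v_k<v_{\min}\}$ is nonempty, and sum this equation over it. The left side is nonpositive, and negative unless the set is $\mathcal V$. The right side is nonnegative, and positive if the set is $\mathcal V$. This is a contradiction. The same argument excludes $v_k>1$.

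From now on, *equilibrium* means an equilibrium with $v\in[v_{\min},1]^n$. We need only two of its properties:
$$\ell^2|v_k(Yv)_k|\le1\ \text{ for all }k,\qquad \ell^2v_k(Yv)_k\ge-\xi_k\ \text{ if }v_k\le1-\delta.\tag{5}$$
We do not assume that it is unique. The *outage event* $O_o$ for household $o$ is that **some** equilibrium has $v_o\le v_{\min}+\delta$. This is a closed condition on $(d,s)$. It includes the case of no supply, where $v\equiv v_{\min}$ is an equilibrium. We have shown the following.

**Theorem 1.** *Assume (4), and that some demand and some supply are positive. On every wiring, every trajectory approaches the set of equilibria. Unless $O_o$ occurs, household $o$ receives its full demand from some time on, whatever the initial state.*

## IV. Design Constraints

We now bound $\mathbb P(O_o)$ without reference to the wiring. For the rest of the paper we assume:

1. The pairs $(d_k,s_k)$ are independent and identically distributed.
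2. The wiring and the line parameters do not depend on these pairs.
3. Supply exceeds demand on average, but deficits occur: $\mathbb E\xi_k<0<\mathbb P(\xi_k>0)$.

The second assumption is needed because otherwise all households in deficit could be placed on one feeder.

### A. The Outage Exponent

Let $F(h)=-\ln\mathbb Ee^{h\xi_k}$. This function is smooth and strictly concave. It vanishes at $0$ and at one point $h_*>0$, and is positive between them. Define
$$I=\sup_\Theta\mathcal J(\Theta),\qquad \mathcal J(\Theta)=2\int_{v_{\min}}^1\sqrt{-\Theta'(v)\,F\big(\Theta(v)/v\big)}\;dv.\tag{6}$$
The supremum is over absolutely continuous, nonincreasing $\Theta$ with $\Theta(1)=0$ and $\Theta(v_{\min})\le h_*v_{\min}$. With $\Phi=\int_0^{h_*}F$,
$$2v_{\min}\sqrt{\Phi\ln(1/v_{\min})}\ \le\ I\ \le\ \sqrt{2(1-v_{\min}^2)\,\Phi}.\tag{7}$$

For the upper bound, put $h=\Theta/v$, note that $-\Theta'\le-vh'$, and apply Cauchy-Schwarz. For the lower bound, take $\Theta=v_{\min}y(v)$ with $\int_0^{y(v)}F=\Phi\ln v/\ln v_{\min}$, and use $F(ty)\ge tF(y)$ for $0\le t\le1$. At $v_{\min}=0.9$ the two bounds differ by less than 6%.

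### B. Network Response to a Point Injection

For $\gamma>0$ let $G_\gamma=(Y+\gamma)^{-1}$. Examining a negative minimum gives the *minimum principle*: if $(Y+\gamma)x\ge0$ wherever $x<0$, then $x\ge0$. So $G_\gamma$ has nonnegative entries, and its rows sum to $1/\gamma$. Moreover,
$$G_\gamma(k,j)\le G_\gamma(k,k),\qquad G_\gamma(o,k)G_\gamma(k,j)\le G_\gamma(o,j)G_\gamma(k,k).\tag{8}$$
In each case, apply the principle to the right side minus the left as a function of $j$, which vanishes at $j=k$.

Let $u=G_\gamma(k,\cdot)$. The sum of $Yu$ over a superlevel set of $u$ is at most 1. It equals the sum of the nonnegative terms $g_{ij}(u_i-u_j)$ over the lines leaving that set. Hence
$$|u_i-u_j|\le1\quad\text{for adjacent }i,j.\tag{9}$$
Summing $u$ over the $m\le n$ nodes nearest to $j$ now gives $u_j\le1/(\gamma m)+(m-1)/2$. The choice $m=\lceil\sqrt{2/\gamma}\,\rceil$ gives $u_j\le\sqrt{2/\gamma}$. Therefore
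$$\sum_j\big(\gamma G_\gamma(k,j)\big)^2\le\sqrt{2\gamma}\qquad\text{if }n\ge\sqrt{2/\gamma}.\tag{10}$$

### C. An Explicit Condition

We first give a conservative bound that involves no limit. Let $\tilde\xi_k=\max(\xi_k,\xi_k/v_{\min})$, and suppose in this subsection that $\epsilon=-\mathbb E\tilde\xi_k>0$. Put
$$\Delta_v=1-v_{\min}-2\delta,\qquad \gamma=\frac{2\epsilon}{\Delta_v\ell^2},\qquad w=G_\gamma(\tilde\xi+\epsilon\mathbf 1).$$

If $\gamma\|w\|_\infty<\epsilon$, then $Yw>\tilde\xi$. By (5), $Y(v+w/\ell^2)$ is then positive wherever $v_k\le1-\delta$. So $v+w/\ell^2$ attains its minimum at a node with $v_k>1-\delta$, and every voltage exceeds $1-\delta-\Delta_v=v_{\min}+\delta$.

Hoeffding's inequality and (10) therefore give, for $n\ge\ell\sqrt{\Delta_v/\epsilon}$,
$$\mathbb P\Big(\bigcup_oO_o\Big)\le2n\exp\Big(-\tfrac14v_{\min}^2\,\epsilon^{3/2}\Delta_v^{1/2}\,\ell\Big).\tag{11}$$
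The rest of this section obtains the exponent $\kappa I$ for a single household, with no factor of $n$.

### D. Cost of a Voltage Sag

Fix $0<J<I$. The functional $\mathcal J$ is continuous under $L^1$ convergence of $\Theta'$. We can therefore choose a smooth $\Theta$ and $b<1$ such that
$$\mathcal J(\Theta)>J,\quad \Theta(v_{\min})<h_*v_{\min},\quad \Theta'<0\text{ on }[v_{\min},b),\quad \Theta=0\text{ on }[b,1].$$
Define
$$h(v)=\Theta(v)/v,\qquad\Psi(v)=\int_v^1\Theta,\qquad U=F(h)-\beta\Psi .$$
Concavity of $F$ gives $F(h)\ge c_1h\ge c_1\Psi$ for some $c_1>0$. Choose $0<\beta<\min(1,c_1)$ and $v_{\min}<a<c<b$ so that
$$2\int_a^c\sqrt{-\Theta'U}\,dv>J.\tag{12}$$
Then $U\ge0$, and both $U$ and $\Psi$ are positive on $[v_{\min},c]$.

Take $\delta\le\delta_0=\min(a-v_{\min},1-b)$. Constants implied by $O(\cdot)$ may depend on these choices and on $\kappa$, but never on $\delta$, $\ell$, $n$ or the wiring.

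Set $\gamma=\beta/\ell^2$. A *weight* is a nonrandom, nonzero function $\chi:\mathcal V\to[0,1]$ with $\mu:=(Y+\gamma)\chi\ge0$. The *cost* of an equilibrium is
$$X_\chi(v)=\sum_k\chi_k\big[\xi_kh(v_k)+F(h(v_k))\big].$$

Since $\Psi$ is convex, $B(x,y)=\Psi(y)-\Psi(x)+\Theta(x)(y-x)$ is nonnegative. By (5) and $b\le1-\delta$, every node satisfies
$$\xi_kh(v_k)\ge-\ell^2\Theta(v_k)(Yv)_k=\ell^2\big(Y\Psi(v)\big)_k+\ell^2\sum_jg_{kj}B(v_k,v_j).$$
Multiplying by $\chi_k$, summing, and using the symmetry of $Y$, we obtain
$$X_\chi(v)\ge\ell^2\sum_k\mu_k\Psi(v_k)+\ell^2\sum_{k,j}\chi_kg_{kj}B(v_k,v_j)+\sum_k\chi_kU(v_k).\tag{13}$$
Every term on the right is nonnegative.

### E. Probability of a Given Cost

For a fixed profile $v$, Chernoff's bound gives probability at most $e^{-S}$ for a cost of $S$ or more. Here the profile depends on the deficits, and the graph may offer arbitrarily many places for a sag. We show that these effects are of lower order. The method is related to the entropy approach to nonlinear large deviations [14].

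Let $E$ be the event that some equilibrium has $X_\chi(v)\ge S$. Assume $\mathbb P(E)>0$, $\ell\ge1$ and $n\ge2\ell$. Number the nodes and put
$$Q=\mathbb P(\cdot\mid E),\qquad m_k=\mathbb E_Q[\xi_k\mid\xi_1,\dots,\xi_{k-1}],\qquad\zeta_k=\xi_k-m_k.$$
Let $F^*(m)=\sup_{0\le y\le h_*}[ym+F(y)]$, which is nonnegative. By the Gibbs variational inequality, a law with mean $m$ has relative entropy at least $F^*(m)$ with respect to the law of $\xi_k$. The chain rule for relative entropy and the definition of $F^*$ give
$$\mathbb E_Q\sum_kF^*(m_k)\le-\ln\mathbb P(E),\qquad X_\chi(v)\le\sum_kF^*(m_k)+\sum_k\chi_kh(v_k)\zeta_k.\tag{14}$$
It remains to bound the last sum for all equilibria at once.

Let $\sigma=\ell^{-4/3}$ and $w=G_\sigma\zeta$. Then
$$\zeta=Yw+\sigma w,\qquad\|w\|_\infty\le2/\sigma,\qquad\|Yw\|_\infty\le4 .$$
Under $Q$ the $\zeta_k$ are orthogonal, with second moments at most 1. So (10) gives
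$$\mathbb E_Q|\sigma w_k|\le(2\sigma)^{1/4}=O(\ell^{-1/3}).\tag{15}$$

The contribution of $Yw$ has a deterministic bound. Write $\langle x\rangle=\sum\chi_kx_k/\sum\chi_k$. Since $\mu\ge0$ and $\sum\mu_k=\gamma\sum\chi_k$, we have $\|Y\chi\|_1\le2\gamma\sum\chi_k$. Hence
$$|\langle Yx\rangle|\le2\ell^{-2}\|x\|_\infty .$$
Pointwise products satisfy
$$Y(xy)=xYy+yYx-\Gamma(x,y),\qquad\Gamma(x,y)_k=\sum_jg_{kj}(x_j-x_k)(y_j-y_k).$$
Applying these two facts to $v^2$ and $w^2$, and using (5), gives
$$\langle\Gamma(v,v)\rangle\le4\ell^{-2},\qquad\langle\Gamma(w,w)\rangle\le24/\sigma.$$

Write $h$ also for the vector $h(v)$. Taylor's theorem gives $\Gamma(h,h)=O(\Gamma(v,v))$ and $|Yh|=O(|Yv|+\Gamma(v,v))$ at each node. Using Cauchy-Schwarz on the last term below,
$$\langle hYw\rangle=\langle Y(hw)\rangle-\langle wYh\rangle+\langle\Gamma(h,w)\rangle=O\big(\ell^{-2}\sigma^{-1}+\ell^{-1}\sigma^{-1/2}\big)=O(\ell^{-1/3}).$$

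Thus $\langle h\zeta\rangle\le O(\ell^{-1/3})+h_*\langle|\sigma w|\rangle$ for every equilibrium, and the right side does not involve $v$. Taking $Q$-expectations in (14) and using (15),
$$\mathbb P(E)\le\exp\Big(-S+O(\ell^{-1/3})\sum_k\chi_k\Big).\tag{16}$$

### F. Removing the Dependence on Topology

Let the wiring be $\kappa$-connected. We construct weights of total mass $O(\ell)$ for which an outage costs at least $\kappa J\ell$. Choose $K\ge2$ and $\eta>0$ with
$$K\min_{[v_{\min},c]}U\ge\kappa J,\qquad\Psi(c)/\eta\ge\kappa J.$$
Take $\ell$ large and $n\ge K\ell+\kappa$, and write $G=G_\gamma$. Call node $k$ *low* if $v_k<c$. Call it *stiff* if $G(k,k)\le\eta\ell$. Stiffness is not random.

*1) Stiff nodes.* If $k$ is stiff, then $\chi=G(k,\cdot)/(\eta\ell)$ is a weight by (8). Its mass is $\ell/(\beta\eta)$, and $\mu_k=1/(\eta\ell)$. If $k$ is also low, the first sum in (13) is at least $\kappa J\ell$. By (16),
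$$\mathbb P(k\text{ is low in some equilibrium})\le e^{-\kappa J\ell+O(\ell^{2/3})}.\tag{17}$$
This settles the case in which $o$ is stiff, so assume that it is not.

*2) The neighborhood of $o$.* Let $N$ be the set of nodes reached from $o$ by a path of at most $K\ell$ lines on which no node before the last is stiff. If $k$ is not stiff and $j$ is adjacent to it, (8) and (9) give
$$G(o,j)\ge G(o,k)\Big(1-\frac1{\eta\ell}\Big).$$
Hence $G(o,\cdot)\ge t:=\eta\ell e^{-2K/\eta}$ on $N$.

Let $\chi=\min(1,G(o,\cdot)/t)$. The inequality $(Y+\gamma)x\ge0$ is preserved under pointwise minima, so $\chi$ is a weight. It equals 1 on $N$, and
$$|N|\le\sum_k\chi_k\le\frac1{\gamma t}=O(\ell).$$

*3) The cost of an outage.* Take an equilibrium with $v_o\le a$ in which no stiff node of $N$ is low. By induction on its length, any path from $o$ with at most $K\ell$ lines lies in $N$ if all its nodes before the last are low. Let $\Omega$ be the connected component of low nodes that contains $o$.

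If $|\Omega|\ge K\ell$, the $\lceil K\ell\rceil$ nodes nearest to $o$ within $\Omega$ lie in $N$. The last sum in (13) is then at least $\kappa J\ell$.

Otherwise $\Omega$ and all its neighbors lie in $N$, and at least $\kappa$ nodes lie outside $\Omega$. The fan form of Menger's theorem gives $\kappa$ paths from $o$ that share only $o$ and end at their first node outside $\Omega$. Let $x_0\le a,\ x_1,\dots,x_m\ge c$ be the voltages along one of them. Since $B(x,y)+B(y,x)=(\Theta(x)-\Theta(y))(y-x)$, this path contributes at least
$$\sum_{i=1}^m\Big[\ell^2\big(\Theta(x_{i-1})-\Theta(x_i)\big)(x_i-x_{i-1})+U(x_i)\Big]\tag{18}$$
to (13). Different paths use different terms of (13).

We bound (18) by the Modica-Mortola argument [15]. Let $y_i$ be $x_i$ clipped to $[a,c]$, and let $e_i=\big|\int_{y_{i-1}}^{y_i}\sqrt{-\Theta'}\big|$. By Cauchy-Schwarz, the first term in the bracket is at least $\ell^2e_i^2$. If some $e_i^2\ge J/\ell$, then (18) is at least $J\ell$.

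If not, every step $|y_i-y_{i-1}|$ is $O(\ell^{-1/2})$. Let $i_0$ be the last index with $x_{i_0}\le a$. For $i_0<i<m$ we have $x_i=y_i$. Since $U$ is positive and smooth on $[a,c]$,
$$\ell^2e_i^2+U(y_i)\ge2\ell e_i\sqrt{U(y_i)}\ge2\ell\big(1-O(\ell^{-1/2})\big)\Big|\int_{y_{i-1}}^{y_i}\sqrt{-\Theta'U}\Big|.$$
These steps cover $[a,c-O(\ell^{-1/2})]$. By (12), the sum (18) is again at least $J\ell$ for large $\ell$. Adding the $\kappa$ paths gives $X_\chi(v)\ge\kappa J\ell$.

Combining (16) for this weight with (17) for the stiff nodes of $N$ yields
$$\mathbb P(O_o)\le(1+|N|)\,e^{-\kappa J\ell+O(\ell^{2/3})}.$$
Starting from a slightly larger $J$ absorbs the lower-order factors. We have proved the main design result.

**Theorem 2.** *Under Assumptions 1–3, for every $\kappa\ge1$ and $0<J<I$ there are $\delta_0,\ell_0,K_0>0$ such that the local law with $\delta\le\delta_0$ satisfies*
$$\boxed{\ \mathbb P(O_o)\le\exp\Big(-\kappa J\,\frac{v_{\rm ref}}{\sqrt{pR}}\Big)\ }\tag{19}$$
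*for every $\ell\ge\ell_0$, every $\kappa$-connected wiring with $n\ge K_0\ell$ nodes, and every household $o$.*

No upper bound is placed on $n$, $p_\Sigma$ or $R_\Sigma$. A lower bound on $n$ of order $\ell$ is unavoidable, because all households are in deficit with probability $\mathbb P(\xi_k>0)^n$.

## V. Limits of DC Microgrid Control

### A. Control Objectives

We now allow a controller that knows the wiring and every $(d_k,s_k)$. It may select any dc steady state $v\in[v_{\min},1]^n$ that the sources can sustain. If household $k$ is served in full, its net injection is at most $p(s_k-d_k)$, that is,
$$\ell^2v_k(Yv)_k\le-\xi_k.\tag{20}$$
Assuming $v_{\min}\ge0.8$, we construct a wiring on which such a controller cannot improve the exponent of Theorem 2.

### B. The Most Likely Outage Profile

For $Z_0>0$, solve the following equation toward decreasing $h$:
$$\frac{dZ}{dh}=\frac{2hF'(h)\,Z}{Z+hF(h)},\qquad Z(h_*)=Z_0.\tag{21}$$
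While $Z>0$ we have $|Z'|\le2h|F'|$, and $r=hF/Z$ satisfies
$$(\ln r)'=\frac1h+\frac{F'}F\,\frac{1-r}{1+r}.$$
Since $r(h_*)=0$ and $r'>0$ wherever $r=1$, we have $r<1$ throughout. So the solution exists on $(0,h_*]$.

Near zero $F'>0$, so $(\ln r)'\ge1/h$ and $r=O(h)$. Concavity gives $F'/F\le1/h$, and hence $0\le(\ln Z)'\le2r/h=O(1)$ there. Thus $Z$ is positive and smooth on $[0,h_*]$.

Define
$$W(Z_0)=\int_0^{h_*}\frac{F}{Z+hF}\,dh.$$
This is continuous and tends to zero as $Z_0\to\infty$. The bound $F'/F\le1/h$ also gives $r'\le2F/(Z+hF)$, so $W\ge\frac12\max r$.

To the right of the maximum of $F$ we have $Z\le Z_0+2h_*F$. Hence $\liminf_{Z_0\to0}\max r\ge\frac12$, and $\liminf_{Z_0\to0}W\ge\frac14>\ln(1/0.8)$. We can therefore fix $Z_0$ with $W(Z_0)=\ln(1/v_{\min})$.

Now put
$$z=\sqrt Z,\qquad q=F/z,\qquad V=\exp\Big(-\int_0^h\frac{F}{Z+hF}\Big).$$
Introduce a position variable $t$ by $dh/dt=-(z+hq)/V$ and $h(0)=h_*$. Then $h$ reaches zero at a finite position $T$, and $V$ increases from $v_{\min}$ to 1. With dots denoting $d/dt$ in this section, (21) gives
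$$\dot V=q,\qquad \frac{d}{dt}(hV)=-z,\qquad\dot q=-\frac{F'(h)}V,\qquad\dot z=h\dot q,\qquad q(0)=q(T)=0.$$

Let $A=\int_0^TF(h)\,dt=\int_0^Tqz\,dt$. Integration by parts gives
$$-\int_0^ThF'(h)\,dt=\int_0^ThV\dot q\,dt=A.$$
Viewed as a function of $V$, the product $\Theta=hV$ is admissible in (6), with $-\Theta'=z/q$ and $\mathcal J(\Theta)=2A$. Hence $2A\le I$.

### C. An Infeasibility Certificate

Let $\rho=q/V$ and $\omega=h\rho+\dot h/2=(hq-z)/(2V)$. The identities above give $\dot\omega=-h\rho^2$ and $\frac d{dt}(\omega V^2)=-qz$. Therefore
$$\omega(0)<0,\qquad\omega(T)<0,\qquad\omega(T)-\omega(0)v_{\min}^2=-A.$$

Let $M=\lceil T\ell\rceil$, $\Delta=T/M$, $t_i=i\Delta$ and $h_i=h(t_i)$. For any $x_0,\dots,x_M\in[v_{\min},1]$, define
$$\begin{aligned}H_i&=(h_{i+1}x_{i+1}-h_ix_i)(x_{i+1}-x_i)\\&=\tfrac12(h_i+h_{i+1})(x_{i+1}-x_i)^2+\tfrac12(h_{i+1}-h_i)(x_{i+1}^2-x_i^2).\end{aligned}$$
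For every real $\varepsilon$,
$$(y-x)^2\ge\varepsilon(y^2-x^2)-\tfrac12\varepsilon^2(x^2+y^2).$$
Take $\varepsilon=\Delta\rho(t_i+\Delta/2)$, expand about this midpoint, and use $\dot\omega=-h\rho^2$. This gives
$$H_i\ge\Delta\big[\omega(t_{i+1})x_{i+1}^2-\omega(t_i)x_i^2\big]-O(\Delta^3).$$
The sum telescopes. The signs of $\omega(0)$ and $\omega(T)$ then give
$$\sum_{i=0}^{M-1}H_i\ge-A/\ell-O(\ell^{-2}).\tag{22}$$

### D. The Worst-Case Network

A *branch* consists of $\kappa$ parallel feeders with nodes in layers $0,\dots,M$. The $\kappa$ nodes in each layer are also joined pairwise. Take $\lfloor(n-\kappa)/(\kappa M)\rfloor$ branches that share layer $M$, and join each remaining household to all nodes of that layer. Give every line resistance $R$.

Deleting $\kappa-1$ nodes leaves one feeder index intact in all branches, so this wiring is $\kappa$-connected. For $\kappa=1$ it is a star of dead-end feeders.

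Suppose all households in layers $0,\dots,M-1$ of one branch are served. Multiply (20) by $h_{i(k)}$, where $i(k)$ is the layer of $k$, and sum over these households. Since $h_M=0$, the left side is a sum over the lines of the branch. Lines within a layer contribute nonnegative terms, and each feeder satisfies (22). Hence
$$\Sigma:=\sum_kh_{i(k)}\xi_k\le\kappa A\ell+O(1).\tag{23}$$

To estimate how often (23) fails, fix $\nu>1$ and tilt the law of these deficits by the density $\exp\big(\nu\Sigma+\sum_kF(\nu h_{i(k)})\big)$. Under the tilted law, $\Sigma$ has variance $O(\ell)$ and mean $\kappa A_\nu\ell+O(1)$, where strict concavity gives
$$A_\nu=-\int_0^ThF'(\nu h)\,dt>A.$$
For large $\ell$, the event $|\Sigma-\kappa A_\nu\ell|\le\ell^{2/3}$ violates (23) and has tilted probability at least $\frac12$. Its original probability is therefore at least
$$\exp\Big(-\kappa\ell\Big[\nu A_\nu+\int_0^TF(\nu h)\,dt\Big]-O(\ell^{2/3})\Big).$$

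As $\nu\downarrow1$, the bracket tends to $2A\le I$. Different branches violate (23) independently, and each violation leaves a household of that branch short. When $n/\ell$ is large, the number of branches is of order $n/\ell$. This proves the converse.

**Theorem 3.** *Let Assumptions 1–3 hold, with $v_{\min}\ge0.8\,v_{\rm ref}$. For every $\kappa\ge1$ and $J>I$ there are $\ell_0,K_0$ with the following property. Whenever $\ell\ge\ell_0$ and $n\ge K_0\ell$, there is a $\kappa$-connected wiring on $n$ nodes such that, for every controller of Section V-A,*

1. *the expected fraction of households not served in full is at least $e^{-\kappa J\ell}$, and*
2. *all households are served with probability at most $\exp(-ne^{-\kappa J\ell})$.*

The proof works for every $J>2A$, so comparison with Theorem 2 shows that $I=2A$. The exponent can thus be computed from the scalar equation (21).

Now set $\ell=\ln n/(\kappa I\sqrt\theta)$ and take $J$ strictly between $I$ and $I\sqrt\theta$. For $\theta<1$, apply Theorems 1 and 2 with a union bound. For $\theta>1$, apply Theorem 3. This gives the capacity law.

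**Theorem 4.** *Let Assumptions 1–3 and (4) hold, with $v_{\min}\ge0.8\,v_{\rm ref}$. Fix $\kappa\ge1$ and $\theta>0$, and let $p=\theta p_n$, where*
$$\boxed{\ p_n=\frac{\kappa^2I^2\,v_{\rm ref}^2}{R\,\ln^2n}\ }\tag{24}$$

1. *If $\theta<1$, the local law with a small fixed $\delta$ eventually serves every household from every initial state, with probability tending to 1 as $n\to\infty$. The convergence is uniform over $\kappa$-connected wirings.*
2. *If $\theta>1$, there are $\kappa$-connected wirings on which, with probability tending to 1, no dc steady state within the voltage limits serves every household.*

### E. Exact Power Sharing

The secondary controller of [1] enforces prescribed power shares. Suppose the shares are proportional to $s_k$, so that source $k$ produces $xps_k$ for a common factor $x$, and suppose all loads are served.

Take two stars of $n/2$ households, and join their centers by a line of resistance $R$. Make the other resistances so small that the loss in each star is below $1/R=p\ell^2$. Within the voltage limits, the joining line also carries less than $p\ell^2$.

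Let $S_j$ and $D_j$ be the sums of $s_k$ and $d_k$ in star $j$. Power balance requires $|xS_j-D_j|\le2\ell^2$, and so
$$|D_1S_2-D_2S_1|\le2\ell^2n .$$
By Assumption 3, $d_k$ is not a fixed multiple of $s_k$. The central limit theorem then gives $n^{-3/2}(D_1S_2-D_2S_1)$ a nondegenerate Gaussian limit.

Exact proportional sharing therefore fails on this wiring, with probability tending to 1, whenever $p\sqrt n\to\infty$ at fixed $R$. Its worst-case rating is $O(n^{-1/2})$, compared with order $\ln^{-2}n$ for the local law.

## VI. Design Example

Let $v_{\min}=0.9\,v_{\rm ref}$. Suppose each household is a fully rated load with probability $1/4$, and a fully rated source otherwise. Then $h_*=\ln3$ and $\Phi\approx0.104$, so (7) gives $0.188\le I\le0.200$.

On a tree of identical lines with typical total load, condition (1) permits about $0.6\,\ell$ households. The threshold in Theorem 4 is instead $\ln n\sim\kappa I\ell$.

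The component values in [1] (48 V, 0.111 Ω, 35 W) give $\ell\approx24$. Condition (1) then permits about 15 households, while the size-independent outage exponent is about $4.7\kappa$. This exponent is a leading-order quantity and does not certify a probability at that value of $\ell$. Eq. (11) is certified at finite $\ell$, but its exponent is much smaller.

## VII. Conclusions and Path Forward

When households are i.i.d., independent of the wiring, and have a surplus on average, an ad hoc dc microgrid needs no limit on its total load or total line resistance. For small $pR$ and grids that are not too small, limits on single units give a per-household outage bound that is uniform in topology and size. For $v_{\min}\ge0.8\,v_{\rm ref}$, the exponent is optimal among steady-state controllers, is attained on dead-end feeders, and is proportional to the connectivity.

Several questions remain:

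- Can voltages also be bounded during transients when supply and demand change over time?
- How do spatial correlation and energy storage change the exponent?
- What is the exact exponent for a given family of wirings, such as planar meshes?
- Can the constant in (11) be brought close to $I$ at practical values of $\ell$?
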